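# Perfect simple structure estimation via variables clustering: a constant-factor approximation of maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximum likelihood estimation of a factor model with perfect simple structure when the clusters, loadings, unique variances and factor correlations are all unknown. We propose a deterministic algorithm whose running time is polynomial in both the number of variables and the number of factors. For every positive definite covariance matrix, its maximum likelihood discrepancy is within a constant factor of that of the best model with three comparable indicators per factor. The constant depends only on how comparable these indicators are. The model need not be true, the clusters need not be separated, and the unique variances need not be bounded away from zero. The proof shows that the discrepancy is equivalent, up to absolute constants, to a $k$-means type criterion. Unless P = NP, the constant cannot be made arbitrarily close to one, and no finite ratio is possible without a condition on the indicators. An extension to well-clustered loading matrices with cross-loadings is also given.

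## 1 Introduction

A loading matrix has perfect simple structure if each of its rows contains at most one nonzero entry. With correlated factors, this is the congeneric measurement model (Jöreskog 1971) used in much of confirmatory factor analysis. When the assignment of the $p$ variables to the $m$ factors is unknown, maximum likelihood estimation involves about $m^p$ assignments and a nonconvex problem for each of them.

Hirose and Terada (2016) reached this structure through the prenet penalty, which enforces it when the tuning parameter is large. They showed that the resulting estimator generalizes the $k$-means clustering of variables. More precisely, it reduces to a modified $k$-means problem when the unique variances are equal and known and the loading matrix has orthonormal columns. Their algorithm, like that for the disjoint factor analysis of Vichi (2017), descends from many initial values. There is no bound on how far the final fit may be from the best one.

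The available guarantees are of two kinds. The first assumes that the model is true and shows that its clusters can be recovered (Silva et al. 2006; Bunea et al. 2020; Bing et al. 2023). These results do not control the fit under general misspecification. The second kind holds for arbitrary data but concerns least squares without unique variances. For example, Charikar and Hu (2021) reduced orthogonal nonnegative matrix factorization to weighted $k$-means. Unknown unique variances are a real obstacle: Tunçel et al. (2022) proved that it is NP-hard even to decide whether an exact $m$-factor decomposition exists, when $m$ is part of the input.

We prove a converse of the observation of Hirose and Terada: the general likelihood problem reduces, up to a constant factor, to a clustering problem of $k$-means type. This gives a polynomial-time estimator $\hat\Sigma$ with perfect simple structure and at most $m$ factors such that
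$$
\ell_{\rm ML}(\hat\Sigma)\le C\kappa^6\,\ell_{\rm ML}(\Sigma).
$$
The bound holds for every perfect simple structure $\Sigma$ with at most $m$ factors in which the three strongest indicators of each factor have signal-to-noise ratios within a factor $\kappa$ of one another. Here $C$ is an absolute constant, and the sample covariance matrix is only required to be positive definite. To our knowledge, this is the first worst-case approximation guarantee for the problem. We also prove that a constant greater than one and a polynomial dependence on $\kappa$ are both unavoidable unless P = NP.

Section 2 formulates the estimation problem. Section 3 introduces the clustering criterion and compares it with the likelihood. Section 4 presents the algorithm. Section 5 gives the main theorem, the hardness results and two extensions, and Section 6 concludes. The longer proofs are in the Appendix.

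## 2 Estimation of the perfect simple structure via maximum likelihood

Let $S=(s_{ik})$ be a $p\times p$ positive definite matrix, with $p\ge2$. We fit
$$
\Sigma=\Lambda\Phi\Lambda^T+\Psi, \tag{1}
$$
where $\Lambda=(\lambda_{ij})$ is a $p\times m$ loading matrix, $\Phi\succeq0$ is the covariance matrix of the factors, and $\Psi={\rm diag}(\psi_i)$ is positive definite. Let $\mathcal P_m$ be the set of matrices (1) in which $\Lambda$ has perfect simple structure. Zero rows and zero columns of $\Lambda$ are allowed.

Write $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for the eigenvalues of $A$, and put $g(x)=x-1-\log x$. The loss is
$$
D(S,\Sigma)={\rm tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p=\sum_k g\{\mu_k(\Sigma^{-1}S)\}.
$$
This equals $2\ell_{\rm ML}(\Sigma)$, twice the Kullback–Leibler divergence of $N(0,S)$ from $N(0,\Sigma)$.

We compare our estimator with models that obey a quantitative form of the classical three-indicator rule. For $\kappa\ge1$, let $\mathcal P_m(\kappa)\subset\mathcal P_m$ consist of the models in which, for every column $j$,
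$$
\text{the third largest of the numbers }\lambda_{ij}^2/\psi_i\text{ is at least }\kappa^{-1}\max_i\lambda_{ij}^2/\psi_i. \tag{2}
$$
In particular, a nonzero column has at least three nonzero entries. Condition (2) does not restrict the remaining indicators, the strength of any factor, the imbalance of the cluster sizes, or $\Phi$.

**Remark 2.1.** The prenet estimator with an infinite tuning parameter minimizes $D(S,\cdot)$ over $\mathcal P_m$ when factor correlations are allowed, as in Remark 2.1 of Hirose and Terada (2016). Their orthogonal models have diagonal $\Phi$, so they are among our competitors whenever they satisfy (2).

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$. Functions of a symmetric matrix act on its eigenvalues. The letter $C$ denotes absolute constants.

## 3 Clustering criterion

For a given $\Psi$, we represent the $i$th variable by the $i$th row $y_i(\Psi)\in\mathbb R^p$ of
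$$
Y(\Psi)=(S-\Psi)(S+\Psi)^{-1}S^{1/2}.
$$
If $S\in\mathcal P_m$ with unique variances $\Psi$, these vectors lie on $m$ lines through the origin. With $\Lambda_i$ denoting the $i$th row of $\Lambda$, define
$$
W(\Lambda,\Psi)=\min_{F\in\mathbb R^{m\times p}}\sum_i\frac{\|y_i(\Psi)-F^T\Lambda_i\|^2}{\psi_i},
\qquad
N(\Psi)=\sum_k g\{\mu_k(\Psi^{-1}S)\wedge1\}.
$$
Minimizing $W$ over cluster indicator matrices is weighted $k$-means. Minimizing it over all perfect simple structures replaces the $m$ centers by $m$ lines through the origin. The term $N(\Psi)$ measures the failure of $S\succeq\Psi$ and does not involve the clusters.

### 3.1 Comparison with the discrepancy function

**Proposition 3.1.** *For every $\Lambda$ and $\Psi$,*
$$
\tfrac13\{W(\Lambda,\Psi)+N(\Psi)\}\le\min_{\Phi\succeq0}D(S,\Lambda\Phi\Lambda^T+\Psi)\le8\{W(\Lambda,\Psi)+N(\Psi)\}. \tag{3}
$$
*Let the columns of $U$ be an orthonormal basis of the column space of $\Psi^{-1/2}\Lambda$, and put $S_U=U^T\Psi^{-1/2}S\Psi^{-1/2}U$. The minimum is attained by the model*
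$$
\Psi+\Psi^{1/2}U(S_U-I)_+U^T\Psi^{1/2}. \tag{4}
$$

*Proof.* See Appendix A.2. ∎

Since $\Psi$ is unknown, we also need to control the effect of changing it. Put
$$
H(s)=s^2\wedge|s|,\qquad \Delta(\Psi,\Psi')=\sum_iH\{\log(\psi_i/\psi_i')\}.
$$

**Proposition 3.2.** *For all $\Psi$ and $\Psi'$,*
$$
N(\Psi')\le2N(\Psi)+2\Delta(\Psi,\Psi'). \tag{5}
$$
*If $\Psi\preceq\Psi'$, then also*
$$
\sum_i\frac{\|y_i(\Psi)-y_i(\Psi')\|^2}{\psi_i'}\le4\Delta(\Psi,\Psi'). \tag{6}
$$

*Proof.* See Appendix A.3. ∎

### 3.2 Illustrative examples

Two examples explain the design of the algorithm.

First, a customary initial value for $\psi_i$ is the partial variance $1/(S^{-1})_{ii}$. Take $S=I-(1-p^{-2})\mathbf 1\mathbf 1^T/p$. The independence model has $D(S,I)\le2\log p$, but every partial variance is at most $1/p$. A single near-collinearity thus produces an error of at least $p\log p$ in $\Delta$. We therefore regularize the partial variances.

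Second, consider an isolated block of three standardized variables with common correlation $1-\delta$. Leaving this block without a factor costs about $2\log(1/\delta)$ in $D$, because its unique variances can be raised to one. If they are held at their true value $\delta$, the cost in $W$ is about $3/\delta$. We therefore cluster with a logarithmic loss and enlarge the unique variances afterwards.

## 4 Algorithm

The input is $(S,m,\kappa)$, with rational entries. We use the constants
$$
\eta=\frac1{32\kappa},\qquad\beta=\frac1{400\kappa},\qquad\alpha_0=60\kappa.
$$

### 4.1 Selection of the scale of each variable

For a positive definite $B={\rm diag}(b_i)$, define the regularized partial variance
$$
T_i(B)=\min_{w:\,w_i=1}\Big\{w^TSw+\sum_{k\ne i}b_kw_k^2\Big\}=\frac1{[(S+B)^{-1}]_{ii}}-b_i.
$$
It does not depend on $b_i$, is nondecreasing in the other $b_k$, and lies between $1/(S^{-1})_{ii}$ and $s_{ii}$.

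Start with $b_i$ equal to the smallest integer power of 4 that is at least $s_{ii}$. While some $i$ has $b_i>4\eta T_i(B)$, divide that $b_i$ by 4. Each update preserves all the inequalities $b_k\ge\eta T_k(B)$. Hence the procedure stops after $O(\sum_i\log\{s_{ii}(S^{-1})_{ii}/\eta\})$ updates, with
$$
\eta T_i(B)\le b_i\le4\eta T_i(B)\qquad(i=1,\dots,p). \tag{7}
$$

### 4.2 Preliminary estimation of the unique variances

Put $M=B^{1/2}(S+B)^{-1}B^{1/2}$. For each $i$, choose $k\ne i$ and $|\alpha|\le\alpha_0$ to minimize
$$
\sum_{l\ne i,k}(M_{il}-\alpha M_{kl})^2. \tag{8}
$$
Let $\tilde z_i$ be the point of $[\beta/3,\,2/3]$ nearest to $M_{ii}-\alpha M_{ik}$, and set
$$
\tilde\psi_i=b_i(1-\tilde z_i)/\tilde z_i.
$$

The idea of finding a parallel row after deleting two columns, and then using it to recover a diagonal entry, is taken from Bing et al. (2023). They applied it to the correlation matrix under a true model. Applying it to $M$ gives an error bound in terms of the discrepancy for arbitrary $S$.

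### 4.3 Clustering of the variables

Write $y_i=y_i(\tilde\Psi)$. For a set $\mathcal F$ of lines through the origin, let
$$
\mathcal L(\mathcal F)=\sum_i\log\Big\{1+\min_{f\in\mathcal F}\frac{{\rm dist}(y_i,f)^2}{\tilde\psi_i}\Big\}.
$$
Call the lines spanned by the nonzero $y_i$ *data lines*. If there are at most $m$ of them, take them all, so that the cost is zero. Otherwise, start from any $m$ data lines. Exchange one selected line for another data line whenever this brings $\mathcal L$ below $1-1/(2m)$ times its current value. Let $\hat{\mathcal F}$ be the final set.

**Proposition 4.1.** *We have $\mathcal L(\hat{\mathcal F})\le1200\,\mathcal L(\mathcal F)$ for every set $\mathcal F$ of at most $m$ lines through the origin.*

*Proof.* This is an adaptation of the local search analysis of Arya et al. (2004) and Gupta and Tangwongsan (2008). The details are in Appendix A.4. ∎

### 4.4 Estimation of the model parameters

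Let the lines of $\hat{\mathcal F}$ be spanned by $y_{k_1},y_{k_2},\dots$. Assign variable $i$ to a nearest line, say the $j$th, and set
$$
\hat\lambda_{ij}=\frac{y_i^Ty_{k_j}}{\|y_{k_j}\|^2},\qquad
\hat\psi_i=\tilde\psi_i+\|y_i-\hat\lambda_{ij}y_{k_j}\|^2.
$$
All other loadings are zero. (If there is no data line, take $\hat\Lambda=0$ and $\hat\Psi=\tilde\Psi$.) The estimate $\hat\Sigma\in\mathcal P_m$ is given by (4) with $(\hat\Lambda,\hat\Psi)$.

The matrices $\hat\Lambda$ and $\hat\Psi$ are computed exactly in polynomially many bit operations. Indeed, $B^{1/2}$ is rational, and the $y_i$ enter only through the rational matrix $YY^T$. Each value of $\mathcal L$ is the logarithm of a rational number of polynomial length. So the exchange test is exact, and the number of exchanges is polynomial.

The only remaining operation is the evaluation of (4), an eigenvalue problem of order at most $m$, which we treat as exact. In finite precision it adds $\epsilon$ to the discrepancy, at a cost polynomial in the input length and $\log(1/\epsilon)$.

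## 5 Properties of the proposed estimator

### 5.1 Approximation of the maximum likelihood fit

The preliminary unique variances are close to those of every model in $\mathcal P_m(\kappa)$ that fits well.

**Proposition 5.1.** *Let $\Sigma^*=\Lambda^*\Phi^*\Lambda^{*T}+\Psi^*$ be a perfect simple structure that satisfies (2). Then*
$$
\Delta(\tilde\Psi,\Psi^*)\le C\kappa^6D(S,\Sigma^*).
$$

*Proof.* See Appendix A.5. ∎

The following is our main result.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every positive definite $S$, every $m\ge1$ and every $\kappa\ge1$, the polynomial-time algorithm of Section 4 returns $\hat\Sigma\in\mathcal P_m$ with*
$$
D(S,\hat\Sigma)\le C\kappa^6\inf_{\Sigma\in\mathcal P_m(\kappa)}D(S,\Sigma).
$$

*Proof.* Fix $\Sigma^*\in\mathcal P_m(\kappa)$ with parameters satisfying (2). Put $t=D(S,\Sigma^*)$ and $\delta=\Delta(\tilde\Psi,\Psi^*)$. By (3), $W(\Lambda^*,\Psi^*)+N(\Psi^*)\le3t$. Let $F^*$ attain $W(\Lambda^*,\Psi^*)$, and define
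$$
\bar\psi_i=\tilde\psi_i\vee\psi_i^*,\qquad
u_i=\|y_i(\tilde\Psi)-F^{*T}\Lambda_i^*\|^2/\bar\psi_i.
$$
Note that $\Delta(\tilde\Psi,\bar\Psi)+\Delta(\Psi^*,\bar\Psi)=\delta$. Inserting $y_i(\bar\Psi)$ and $y_i(\Psi^*)$ and using (6) twice gives
$$
\sum_iu_i\le3(4\delta+3t).
$$

For $x\ge1$ and $u\ge0$ we have $\log(1+xu)\le3u+H(\log x)$. This is immediate for $x\le e$. For $x>e$ it follows from $\log(1+xu)\le\log x+u$. The vectors $F^{*T}\Lambda_i^*$ lie on a set $\mathcal F^*$ of at most $m$ lines. Taking $x=\bar\psi_i/\tilde\psi_i$ yields
$$
\mathcal L(\mathcal F^*)\le3\sum_iu_i+\delta\le C(t+\delta).
$$
By Proposition 4.1, $\hat{\mathcal L}:=\mathcal L(\hat{\mathcal F})\le C(t+\delta)$.

Write $\hat\psi_i=\tilde\psi_i(1+d_i)$. Then $\hat{\mathcal L}=\sum_i\log(1+d_i)\ge\Delta(\tilde\Psi,\hat\Psi)$. Using the vectors $y_{k_j}$ as the rows of $F$ and applying (6), we obtain
$$
W(\hat\Lambda,\hat\Psi)\le2\sum_i\frac{d_i}{1+d_i}+8\Delta(\tilde\Psi,\hat\Psi)\le10\hat{\mathcal L}.
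$$
Two applications of (5) give $N(\hat\Psi)\le4N(\Psi^*)+4\delta+2\hat{\mathcal L}$. The upper bound in (3) now shows that $D(S,\hat\Sigma)\le C(t+\delta)$. Finally, $\delta\le C\kappa^6t$ by Proposition 5.1. ∎

**Remark 5.1.** Condition (2) restricts the competitor and places no restriction on the data. The estimate has at most $m$ factors, positive unique variances and a positive semidefinite $\Phi$, but it need not itself satisfy (2). One may run the algorithm for $\kappa=1,2,4,\dots,2^J$ and keep the best fit. The bound then holds simultaneously for all $\kappa\le2^J$.

### 5.2 Limits of approximation

The next result shows that the form of Theorem 5.1 cannot be improved, apart from the value of $C$ and the exponent of $\kappa$.

**Theorem 5.2.** *Unless P = NP, no polynomial-time algorithm that returns $\hat\Sigma\in\mathcal P_m$ has any of the following guarantees.*

1. *$D(S,\hat\Sigma)\le(1+\delta_0)\inf_{\mathcal P_m(1)}D(S,\cdot)$, where $\delta_0>0$ is a certain absolute constant.*
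2. *$D(S,\hat\Sigma)\le p^{c}\kappa^{1-\epsilon}\inf_{\mathcal P_m(\kappa)}D(S,\cdot)$, where $c,\epsilon>0$ are fixed and $\kappa$ is part of the input.*
3. *$D(S,\hat\Sigma)\le R\inf_{\mathcal P_m}D(S,\cdot)$, for a finite $R$ that may depend on the input.*

*Moreover, deciding whether $S\in\mathcal P_m$ is NP-hard.*

*Proof.* See Appendix A.6. ∎

### 5.3 Miscellaneous

#### 5.3.1 Well-clustered loading matrices

Hirose and Terada (2016) asked for a penalty that handles well-clustered structures (Yamamoto and Jennrich 2013) beyond the perfect simple structure. Our procedure is not a penalty, but it gives a guarantee for one natural class of this kind.

Consider an orthogonal $r$-factor model whose rows of loadings lie on $m\ge r$ lines. Cross-loadings are unrestricted. Such a model is exactly an element of $\mathcal P_m$ with ${\rm rank}\,\Phi\le r$.

Given $\omega\in(0,1]$, we make two changes to the algorithm. After Subsection 4.2, replace $\tilde\psi_i$ by $\tilde\psi_i\vee\omega s_{ii}$. In (4), retain only the $r$ largest eigenvalues of $(S_U-I)_+$. The result $\hat\Sigma_r$ is an $r$-factor model whose rows of loadings lie on $m$ lines.

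**Proposition 5.2.** *Let $\Sigma^*\in\mathcal P_m$ have parameters that satisfy (2), ${\rm rank}\,\Phi^*\le r$, and $\omega s_{ii}\le\psi_i^*\le s_{ii}$ for all $i$. Then*
$$
D(S,\hat\Sigma_r)\le C\kappa^6\omega^{-2}D(S,\Sigma^*).
$$

*Proof.* See Appendix A.7. ∎

#### 5.3.2 Fit to the population

**Proposition 5.3.** *Let $S=n^{-1}\sum_{l}x_lx_l^T$, where $x_1,\dots,x_n$ are independent $N(0,\Sigma_0)$ vectors, $\Sigma_0$ is any positive definite matrix, and $n\ge64p$. With probability at least $1-2e^{-p/2}$,*
$$
D(\Sigma_0,\hat\Sigma)\le C\kappa^6\Big\{\inf_{\Sigma\in\mathcal P_m(\kappa)}D(\Sigma_0,\Sigma)+\frac{p^2}n\Big\}.
$$

*Proof.* With the stated probability, all singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt n$ (Davidson and Szarek 2001, Theorem II.13). On this event, the eigenvalues of $\Sigma_0^{-1}S$ lie in $[1/2,2]$, and $D(S,\Sigma_0)+D(\Sigma_0,S)\le Cp^2/n$. Inequalities (A2) and (A3) of the Appendix give
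$$
D(S,\Sigma)\le6\{D(\Sigma_0,\Sigma)+D(S,\Sigma_0)\},\qquad
D(\Sigma_0,\hat\Sigma)\le6\{D(S,\hat\Sigma)+D(\Sigma_0,S)\}.
$$
Now apply Theorem 5.1. ∎

## 6 Concluding remarks

Maximum likelihood estimation of a perfect simple structure generalizes $k$-means, and we have shown that it also reduces to a problem of the same type. Under the three-indicator rule, it admits a constant-factor approximation for any number of factors, and no approximation scheme unless P = NP. Without a condition on the indicators, no approximation ratio is possible.

The results are theoretical. We have not optimized the constants, which are large, and we report no numerical experiments. Starting a descent method such as the EM algorithm from $\hat\Sigma$ preserves the guarantee.

Three questions remain open. The first is the best exponent of $\kappa$, which lies between 1 and 6. The second is whether a multiplicative guarantee is possible when the estimate itself must have uncorrelated factors. Taking $A=\mu I$ in (A5), with $\mu=1\vee\mu_1(\hat\Psi^{-1}S)$, gives such an estimate, but at an additive cost of up to $m(1+\log\mu)$. The third is whether a similar guarantee holds at intermediate values of the prenet tuning parameter.

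## Appendix A Proofs

### A.1 Preliminary inequalities

From $g(x)=\int_1^x(s-1)s^{-1}ds$ and $2\log x\le x$, we have
$$
(x-1)^2\le2(1\vee x)g(x),\qquad x\le2+2g(x). \tag{A1}
$$
We also have
$$
g(xu)\le3(1\vee u)\{g(x)+g(u)\}. \tag{A2}
$$
Indeed, $g(xu)=g(x)+g(u)+(x-1)(u-1)$. The last term is nonpositive if $x$ and $u$ lie on opposite sides of 1. By (A1), it is at most $g(x)+g(u)$ if $x,u\le1$. It is at most $(u-1)^2\le2ug(u)$ if $1\le x\le u$, and at most $(u/x)(x-1)^2\le2ug(x)$ if $1\le u\le x$.

We use two standard facts. The first is the data processing inequality. It states that $D(A_1,A_2)$ does not increase when the same positive semidefinite matrix is added to both arguments, or when both are replaced by $K^TA_jK$ with $K$ of full column rank.

The second is Horn's majorization inequality (Bhatia 1997, Chapter III). For positive definite $A_1,A_2,A_3$ and convex $f$,
$$
\sum_kf\{\log\mu_k(A_3^{-1}A_1)\}\le\sum_kf\{\log\mu_k(A_2^{-1}A_1)+\log\mu_k(A_3^{-1}A_2)\}. \tag{A3}
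$$

Finally,
$$
\|A_1^{-1}-A_2^{-1}\|^2\le8D(A_1,A_2)\qquad\text{if }A_1,A_2\succeq I. \tag{A4}
$$
To see this, diagonalize simultaneously: $A_1^{-1}=Z\,{\rm diag}(a_k)Z^T$ and $A_2^{-1}=Z\,{\rm diag}(1-a_k)Z^T$. Then $ZZ^T\preceq2I$, and the eigenvalues of $A_2^{-1}A_1$ are $x_k=(1-a_k)/a_k$. The left side of (A4) is therefore at most $4\sum_k(x_k-1)^2/(x_k+1)^2$, and (A1) applies.

### A.2 Proof of Proposition 3.1

The quantities $D$, $W$ and $N$ are invariant under rescaling of the variables, so we may assume $\Psi=I$. Put $Q=I-UU^T$. Then
$$
W={\rm tr}\{Qh(S)\},\qquad h(x)=\frac{x(x-1)^2}{(x+1)^2}.
$$
The models under consideration are exactly $\Sigma=Q+UAU^T$ with $A\succeq I$. For these,
$$
D(S,\Sigma)={\rm tr}\{Q(S-I)\}+\log\det S_U-\log\det S+D(S_U,A). \tag{A5}
$$
Since $A\succeq I$, we have $\mu_k(A^{-1}S_U)\le\mu_k(S_U)$. Hence $D(S_U,A)\ge\sum_kg\{\mu_k(S_U)\wedge1\}$, with equality at $A=I+(S_U-I)_+$. This proves (4).

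*Lower bound.* The same eigenvalue comparison, applied to $\Sigma\succeq I$, gives $N\le D(S,\Sigma)$. Choose $U$ so that $S_U$ is diagonal. Jensen's inequality for each column of $U$ gives $\log\det S_U\ge{\rm tr}\{U^T(\log S)U\}$. Thus
$$
N\le D(S,\Sigma),\qquad{\rm tr}\{Qg(S)\}\le D(S,\Sigma). \tag{A6}
$$
By (A1), $h\le2g$. Therefore $W+N\le3D(S,\Sigma)$.

*Upper bound.* Put $Z=(I-S)_+$ and $\bar S=S+Z\succeq I$, and take $A=U^T\bar SU$. Let $(U,U_\perp)$ be orthogonal. Jacobi's identity states that $\det(U^T\bar SU)/\det\bar S=\det(U_\perp^T\bar S^{-1}U_\perp)$. Applying (A5) to $\bar S$ and using $\log x\le x-1$, we obtain
$$
D(\bar S,\Sigma)\le{\rm tr}\{Q(\bar S+\bar S^{-1}-2I)\}\le4W,
$$
because $(x-1)^2/x\le4h(x)$ for $x\ge1$.

Since $\bar S^{-1}Z=Z$, direct subtraction gives
$$
D(S,\Sigma)-D(\bar S,\Sigma)=N+{\rm tr}\{(\bar S^{-1}-\Sigma^{-1})Z\}.
$$
By (A4), $\|\bar S^{-1}-\Sigma^{-1}\|^2\le32W$. By (A1), $\|Z\|^2\le2N$. Hence
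$$
D(S,\Sigma)\le4W+N+8\sqrt{WN}\le8(W+N).\qquad∎
$$

### A.3 Proof of Proposition 3.2

The function $f(s)=g(e^s\wedge1)$ is convex and satisfies $f\le H$. For $s<0$ it equals $s^2\int_0^1(1-u)e^{us}du$, so $f(2s)\le4f(s)$. Convexity then gives $f(s+s')\le2f(s)+2f(s')$. Inequality (A3) with $(A_1,A_2,A_3)=(S,\Psi,\Psi')$ proves (5).

For (6), put $K=S^{1/2}\Psi^{-1}S^{1/2}$ and $A=I+K$. Define $K'$ and $A'$ from $\Psi'$ in the same way, so that $K'\preceq K$. We have $Y(\Psi)=S^{1/2}(I-2A^{-1})$. With $G=A'^{-1}-A^{-1}$, the left side of (6) equals
$$
4\,{\rm tr}(GK'G)\le4\,{\rm tr}(GA'G)\le4\,{\rm tr}(GA'GA')=4\sum_k\{1-1/\mu_k(A'^{-1}A)\}^2.
$$
For every $v\ne0$,
$$
1\le\frac{v^TAv}{v^TA'v}\le\frac{v^TKv}{v^TK'v}.
$$
By the Courant–Fischer theorem, $1\le\mu_k(A'^{-1}A)\le\mu_k(K'^{-1}K)$. The eigenvalues of $K'^{-1}K$ are the ratios $\psi_i'/\psi_i$. Since $(1-1/x)^2\le H(\log x)$ for $x\ge1$, (6) follows. ∎

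### A.4 Proof of Proposition 4.1

We may ignore variables with $y_i=0$ and assume that there are more than $m$ data lines. The sine $\varrho(f,f')$ of the angle between two lines is a metric, being a multiple of the distance between their projection matrices.

If $f_i$ is the line through $y_i$, the cost of assigning $i$ to $f$ is $\varphi_i\{\varrho(f_i,f)\}^2$, where
$$
\varphi_i(s)=\{\log(1+s^2\|y_i\|^2/\tilde\psi_i)\}^{1/2}.
$$
This function is increasing. It is also subadditive, because $\varphi_i(s)/s$ is nonincreasing.

Replacing each line of $\mathcal F$ by its nearest data line at most doubles its distance to any $f_i$. Hence there is a set $\mathcal O$ of $m$ data lines with $O:=\mathcal L(\mathcal O)\le4\mathcal L(\mathcal F)$. Put $A=\mathcal L(\hat{\mathcal F})$. Let $A_i$ and $O_i$ be the individual costs, and let $o_i\in\mathcal O$ be the line that serves $i$. For $o\in\mathcal O$, let $\sigma(o)$ be a nearest line in $\hat{\mathcal F}$. By the triangle inequality and subadditivity, assigning $i$ to $\sigma(o_i)$ costs at most $(\sqrt{A_i}+2\sqrt{O_i})^2$.

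Pair each line of $\hat{\mathcal F}$ that has exactly one preimage under $\sigma$ with that preimage. Suppose that $n_0$ lines have no preimage and $n_2$ lines have at least two. Then $n_0+n_2\ge2n_2$ members of $\mathcal O$ remain unpaired, so their number is at most $2n_0$. Pair them with the lines that have no preimage, using each at most twice.

For each of the $m$ pairs $(f,o)$, consider exchanging $f$ for $o$. Assign to $o$ all $i$ with $o_i=o$. Assign every other $i$ that was served by $f$ to $\sigma(o_i)$, which differs from $f$ by construction. No exchange reduces the cost by more than $A/(2m)$. Summing over the pairs gives
$$
-\frac A2\le O-A+2\sum_i(4\sqrt{A_iO_i}+4O_i)\le9O-A+8\sqrt{AO}.
$$
Hence $A\le300\,O$. ∎

### A.5 Proof of Proposition 5.1

Rescaling the variables, together with $B$, preserves (7), the matrix $M$ and the ratios $\tilde\psi_i/\psi_i^*$. We may therefore assume $\Psi^*=I$. Put $t=D(S,\Sigma^*)$. Let $\lambda_i$ be the nonzero loading of variable $i$ in $\Lambda^*$, with $\lambda_i=0$ if there is none.

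Order the variables that load on a given factor as $i_1,i_2,\dots$ by decreasing $|\lambda_i|$. Give each of them two distinct *partners* in the same cluster:
$$
\pi(i_1)=i_2,\quad\pi(i_s)=i_{s-1}\ (s\ge2);\qquad
\pi'(i_1)=\pi'(i_2)=i_3,\quad\pi'(i_s)=i_{s-2}\ (s\ge3).
$$
By (2), $\lambda_i^2\le\kappa\lambda_k^2$ whenever $k$ is a partner of $i$. Each variable has at most two preimages under $\pi$, and is a partner of at most four variables. Variables with $\lambda_i=0$ have no partners, and terms involving their partners are read as zero.

*Step 1: upper bound on the scales.* Let $Q$ be the projection onto $\ker\Lambda^{*T}$, and put $G=Qg(S)Q\succeq0$. By (A6), ${\rm tr}\,G\le t$.

For $\lambda_i\ne0$, put $k=\pi(i)$ and $w=e_i-(\lambda_i/\lambda_k)e_k$, where $e_i$ is the $i$th coordinate vector. Then $Qw=w$, so (A1) gives
$$
w^TSw\le2\|w\|^2+2w^TGw\le4\kappa(1+G_{ii}+G_{kk}).
$$
Since $T_i(B)\le w^TSw+\kappa b_k$, inequality (7) yields
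$$
b_i\le\tfrac12(1+G_{ii}+G_{kk})+\tfrac18b_k.
$$
For $\lambda_i=0$, the same bound follows from $w=e_i$. Consequently,
$$
(b_i-1)_+\le\tfrac12(G_{ii}+G_{kk})+\tfrac18(b_k-1)_+.
$$
Summing over $i$ gives $\sum_i(b_i-1)_+\le\frac32t+\frac14\sum_i(b_i-1)_+$. Thus
$$
\sum_i(b_i-1)_+\le2t. \tag{A7}
$$

*Step 2: lower bound on the scales.* By (7), $M_{ii}=b_i/\{b_i+T_i(B)\}\ge\eta/2$. We also have $M\preceq I$ and $M\preceq B^{1/2}S^{-1}B^{1/2}$.

Let $J_s=\{i:b_i\le s\}$, and let $\nu(x)$ be the number of eigenvalues of $S$ below $x$. The $k$th largest eigenvalue of the principal submatrix of $M$ on $J_s$ is at most $1\wedge s\mu_k(S^{-1})$. So at most $\nu(4s/\eta)$ of its eigenvalues exceed $\eta/4$. Taking its trace gives
$$
\frac\eta2|J_s|\le\nu(4s/\eta)+\frac\eta4|J_s|.
$$
Integrate against $ds/s$ over $(0,\beta)$. Since $4\beta/\eta<1/e$ and $(-1-\log x)_+\le g(x\wedge1)$, (A6) gives
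$$
\sum_i\Big(\log\frac\beta{b_i}\Big)_+\le\frac4\eta\sum_k\Big(\log\frac{4\beta}{\eta\mu_k(S)}\Big)_+\le\frac4\eta N(I)\le128\kappa t. \tag{A8}
$$

Call $i$ *good* if $\beta/2\le b_i\le2$. By (A7) and (A8), at most $190\kappa t$ variables are not good. Call $i$ *regular* if $i$ and its partners are good. The set $\mathcal I$ of variables that are not regular has at most $950\kappa t$ elements.

The clipping in Subsection 4.2 ensures that $1/2\le\tilde\psi_i/b_i\le3/\beta$. Using (A7) and (A8) again,
$$
\sum_{i\in\mathcal I}|\log\tilde\psi_i|\le130\kappa t+2|\mathcal I|\log(3/\beta)\le C\kappa^2t. \tag{A9}
$$

*Step 3: regular variables.* By the Woodbury identity,
$$
M^*:=B^{1/2}(\Sigma^*+B)^{-1}B^{1/2}={\rm diag}(z_i)-L,\qquad z_i=\frac{b_i}{1+b_i},\quad L=V\Gamma V^T.
$$
Here $\Gamma$ is symmetric, and $V$ has the same zero pattern as $\Lambda^*$, with nonzero entries $v_i=\lambda_i\sqrt{b_i}/(1+b_i)$.

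On $[\beta/2,2]$, the function $\sqrt b/(1+b)$ varies by a factor of at most $3/\sqrt\beta$. Hence
$$
|v_i/v_l|\le3\sqrt{\kappa/\beta}=\alpha_0
$$
whenever $i$ is regular and $l$ is a partner of $i$.

Put $E=M-M^*$, and let $\epsilon_i$ be the norm of its $i$th row. By (A4) and data processing,
$$
\sum_i\epsilon_i^2\le8D(S+B,\Sigma^*+B)\le8t.
$$

Fix a regular $i$. Let $(k,\alpha)$ be the chosen minimizer of (8), let $R_i^2$ be the minimum, and put $w=e_i-\alpha e_k$. Then
$$
M_{ii}-\alpha M_{ik}=z_i-(Lw)_i+(Ew)_i,\qquad|(Ew)_i|\le(1+\alpha_0)\epsilon_i.
$$
If $\lambda_i=0$, then $(Lw)_i=0$.

Otherwise, the vector $w^\circ=e_i-(v_i/v_{\pi(i)})e_{\pi(i)}$ corresponds to a feasible choice in (8), and $Lw^\circ=0$. Hence
$$
R_i\le\|Ew^\circ\|\le\epsilon_i+\alpha_0\epsilon_{\pi(i)}.
$$
At least one partner $l$ of $i$ differs from $k$; this is where the third indicator is needed. For this $l$, we have $(Mw)_l=-(Lw)_l+(Ew)_l$ and $|(Mw)_l|\le R_i$. Rows $i$ and $l$ of $L$ are proportional, so
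$$
|(Lw)_i|=|v_i/v_l|\,|(Lw)_l|\le\alpha_0\{R_i+(1+\alpha_0)\epsilon_l\}.
$$
This bound holds whether or not the selected variable $k$ belongs to the cluster of $i$.

Since $z_i\in[\beta/3,2/3]$, clipping does not increase the error. Therefore
$$
|\tilde z_i-z_i|\le C\kappa^2(\epsilon_i+\epsilon_{\pi(i)}+\epsilon_{\pi'(i)}).
$$
On that interval, $\log\{(1-z)/z\}$ has Lipschitz constant at most $9/\beta$. Also, $b_i(1-z_i)/z_i=1$. Each variable is a partner of at most four others, so
$$
\sum_{i\notin\mathcal I}(\log\tilde\psi_i)^2\le C\kappa^6\sum_i\epsilon_i^2\le C\kappa^6t.
$$
Together with (A9), this proves the proposition. ∎

### A.6 Proof of Theorem 5.2

*Part 1.* We use the following result of Awasthi et al. (2015, Section 4). There is $\delta\in(0,1)$ such that, given points in $\{0,1\}^d$, an integer $m$ and a threshold $K\ge1$, it is NP-hard to distinguish ${\rm OPT}\le K$ from ${\rm OPT}\ge(1+\delta)K$. Here ${\rm OPT}$ is the least $k$-means cost with $m$ centers in $\mathbb R^d$.

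Put $\epsilon=\delta/(16d)$. Repeat each point $R\ge3$ times to obtain $a_1,\dots,a_p$. Let $Z$ have rows $z_i=(1,\epsilon a_i)$, and set $S=I+ZZ^T$. For every $\Sigma$,
$$
D(S,\Sigma)=D(I,\Sigma)+{\rm tr}(Z^T\Sigma^{-1}Z)-\log\det S, \tag{A10}
$$
and $\log\det S\le(d+1)\log(1+2p)$.

Let $P$ be the projection onto the cluster indicators of an optimal partition of the original points, extended to their copies. Then $\Sigma=I+PZZ^TP$ belongs to $\mathcal P_m(1)$. It satisfies $D(I,\Sigma)\le\log\det\Sigma\le\log\det S$. So (A10) gives
$$
D(S,\Sigma)\le\|(I-P)Z\|^2+d+1=R\epsilon^2{\rm OPT}+d+1. \tag{A11}
$$

Conversely, let $\Sigma\in\mathcal P_m$ have parameters $(\Lambda,\Phi,\Psi)$. Since $\Sigma\succeq\Psi$,
$$
D(I,\Sigma)\ge\sum_ig\{1/(\psi_i\vee1)\}.
$$
Let $Q$ be the projection onto the orthogonal complement of the columns of $\Psi^{-1/2}\Lambda$. Then $\Sigma^{-1}\succeq\Psi^{-1/2}Q\Psi^{-1/2}$. Hence ${\rm tr}(Z^T\Sigma^{-1}Z)\ge\sum_i\xi_i/\psi_i$, where $\xi_i$ is the squared distance from $z_i$ to a certain union of $m$ lines through the origin. Minimizing each term over $\psi_i$ gives
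$$
D(S,\Sigma)\ge\sum_i\log(1+\xi_i)-\log\det S.
$$

We claim that each line $f$ has a center $c\in[0,1]^d$ such that
$$
{\rm dist}\{(1,\epsilon a),f\}^2\wedge\epsilon^2d\ge(1-\epsilon)\epsilon^2\|a-c\|^2\qquad\text{for all }a\in\{0,1\}^d.
$$
If $f$ is spanned by $(1,u)$, Lagrange's identity bounds the squared distance below by $\|\epsilon a-u\|^2/(1+\|u\|^2)$. When $\|u\|^2\le\epsilon$, take $c$ to be the projection of $u/\epsilon$ onto the cube. When $\|u\|^2>\epsilon$, we have $\|\epsilon a\|\le\|u\|/4$, so the squared distance exceeds $\epsilon^2d$ and $c=0$ works. The same choice works when $f$ is orthogonal to the first axis. This proves the claim.

Since $\log(1+x)\ge(1-\epsilon)x$ for $0\le x\le\epsilon^2d$, it follows that
$$
D(S,\Sigma)\ge(1-2\epsilon)R\epsilon^2{\rm OPT}-(d+1)\log(1+2p). \tag{A12}
$$
We have $(1-2\epsilon)(1+\delta)\ge1+3\delta/4$. For a polynomially large $R$, (A11) and (A12) therefore separate the two cases by a factor greater than $1+\delta/2$. This proves Part 1 with $\delta_0=\delta/4$.

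*Parts 2 and 3.* We reduce from the problem of deciding whether a graph on $q$ vertices, with adjacency matrix $A$, has an independent set of size $k$. Put
$$
\gamma=\frac1{40q^2},\qquad m=2q-k,\qquad\Theta=\gamma(I+2A),\qquad
S=\begin{pmatrix}I+\Theta&\Theta\\ \Theta&I+\Theta\end{pmatrix}\oplus I_{2m}.
$$
Each vertex $v$ corresponds to two twin variables $v_1,v_2$, and there are $2m$ padding variables. We have $p\le6q$ and $I/2\preceq S\preceq2I$.

Suppose that $J$ is an independent set of size $k$. Give unique variance 1 to the twins of vertices in $J$ and to the padding variables. Give unique variance $1/2$ to the rest. For $v\in J$, the two twin rows of $S-\Psi$ coincide. So $S-\Psi=\Lambda\Phi\Lambda^T$, where $\Lambda$ is a zero-one perfect simple structure with $m$ columns, and
$$
\Phi=\begin{pmatrix}\gamma I_k&\gamma G_1\\ \gamma G_1^T&I/2+\gamma G_2\end{pmatrix}.
$$
The entries of $G_1$ and $G_2$ lie in $[0,2]$, so their operator norms are at most $4q$. The Schur complement of $\gamma I_k$ is at least $\{1/2-\gamma(4q+16q^2)\}I\succeq0$. Hence $\Phi\succeq0$ and $S\in\mathcal P_m$.

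For $\kappa\ge2$, attach two padding variables to each factor, with loading $\sqrt{2/\kappa}$. This gives $\Sigma\in\mathcal P_m(\kappa)$ with $\Sigma\succeq I/2$, and
$$
D(S,\Sigma)\le D(S,\Sigma)+D(\Sigma,S)={\rm tr}\{(S-\Sigma)\Sigma^{-1}(S-\Sigma)S^{-1}\}\le4\|S-\Sigma\|^2\le\frac{8p^2}\kappa. \tag{A13}
$$

Conversely, suppose that $\Sigma=(\sigma_{il})\in\mathcal P_m$ satisfies $D(S,\Sigma)\le\tau:=(\gamma/1000)^2$. All eigenvalues of $S^{-1}\Sigma$ are then within $2\sqrt\tau$ of 1, so $|\sigma_{il}-s_{il}|\le\gamma/100$. In particular $\sigma_{v_1v_2}\ne0$, so every twin variable has a nonzero loading.

For distinct vertices $v,w$ and any labeling of their twins, consider
$$
\rho_{vw}=\frac{\sigma_{v_1w_1}\sigma_{v_2w_2}}{\sigma_{v_1v_2}\sigma_{w_1w_2}}.
$$
This ratio exceeds 3 if $v$ and $w$ are adjacent, and has absolute value below $1/2$ otherwise. If $v_1$ and $w_2$ loaded on the same factor, it would equal 1. Thus no factor carries twins of two different vertices.

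There are at most $2q-k$ factors, so at least $k$ vertices have both twins on one factor. For two such vertices, with factors $j$ and $j'$,
$$
\rho_{vw}=\frac{\Phi_{jj'}^2}{\Phi_{jj}\Phi_{j'j'}}\le1.
$$
These vertices therefore form an independent set.

It follows that $S\in\mathcal P_m$ if the graph has an independent set of size $k$, and that $\inf_{\mathcal P_m}D(S,\cdot)\ge\tau$ otherwise. This proves Part 3 and the last assertion of the theorem. For Part 2, choose $\kappa$ polynomial in $q$ such that $8p^{c+2}\kappa^{-\epsilon}\le\tau/2$, and use (A13).

The gaps in both reductions are at least inverse polynomial. The conclusions therefore also cover the finite-precision convention of Subsection 4.4. ∎

### A.7 Proof of Proposition 5.2

Put $t=D(S,\Sigma^*)$. Raising $\tilde\psi_i$ to $\omega s_{ii}$ moves it toward $\psi_i^*$, so the bound $\Delta(\tilde\Psi,\Psi^*)\le C\kappa^6t$ is preserved. The proof of Theorem 5.1 then bounds the discrepancy before truncation by $C\kappa^6t$. By (A5) and interlacing, truncation adds at most
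$$
\sum_{k>r}g\{\mu_k(\hat\Psi^{-1}S)\vee1\}. \tag{A14}
$$

We may assume $r<p$. Choose a $p\times(p-r)$ matrix $K$ of full rank with $(\Sigma^*-\Psi^*)K=0$, and write $A_K=K^TAK$. Put
$$
x_k=\mu_k\{(\Psi_K^*)^{-1}S_K\},\qquad u_k=\mu_k(\hat\Psi_K^{-1}\Psi_K^*).
$$
Since $\Sigma_K^*=\Psi_K^*$, data processing gives $\sum_kg(x_k)\le t$.

By the Courant–Fischer theorem, $\mu_{k+r}(\hat\Psi^{-1}S)\le\mu_k(\hat\Psi_K^{-1}S_K)$. Since $\hat\Psi\succeq\tilde\Psi$, the same theorem shows that $u_k$ is at most the $k$th largest of the ratios $\psi_i^*/\tilde\psi_i$. All these ratios are at most $1/\omega$.

Apply (A3) with $f(s)=g(e^s\vee1)$, and then (A2). Using $g(u)\le uH(\log u)$ for $u\ge1$, we find that (A14) is at most
$$
\frac3\omega\sum_k\{g(x_k)+g(u_k\vee1)\}\le\frac3\omega\Big\{t+\frac{\Delta(\tilde\Psi,\Psi^*)}\omega\Big\}\le C\kappa^6\omega^{-2}t.\qquad∎
$$
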